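# A short proof of the location of sequential D-optimal designs for the Schauder basis

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal Designs, Sequential Designs, Schauder Basis, Cauchy–Binet Formula, MSC 62K05, 62L05.

## Abstract

This work revisits the choice of the next observation in a linear model spanned by $p$ Schauder triangle functions. Cohen, Déjean and Gadat proved that a D-optimal point is found among the peaks of these functions and the endpoints of their supports. We give a proof that rests on the Cauchy–Binet formula and one convex combination. It uses no derivative, inverse matrix, eigenvalue or limit, and it treats singular and non-singular designs together. It also shows that the $p$ peaks suffice. The ridge and tensorized versions follow from the same argument, and two examples mark the limits of the result.

## 1 Introduction

A simpler proof is given here for the location theorem of Cohen, Déjean and Gadat [CDG12, Theorem 1]. A signal $\eta$ on $E=[0;1]$ is observed through

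$$f(x)=\eta(x)+\sigma\zeta(x),$$

where $\zeta$ is a white noise, and is estimated by least squares on finitely many Schauder functions. Each new observation is placed so as to maximize the determinant of the information matrix. The theorem reduces this search over $E$ to a search over finitely many dyadic points.

The proof in [CDG12] shows that the determinant is convex between consecutive singular points of the model. It relies on rank-one update formulas, two lemmas on traces and cofactors, and two differentiations of the determinant. Singular designs then require a perturbation and a limit. We know of no other published proof of this theorem.

In the wider literature on optimal designs, convexity is a classical way to move observations to the vertices of a domain. One may refer to [BD71] for first-order models and to [SAJ23] for models with interactions. The shortest version we know starts from the identity $\det(M+ww^\top)=\det M+w^\top\mathrm{adj}(M)w$ and diagonalizes $M$ to see that its adjugate is non-negative. It is used for another problem in [Z26, Lemma 3.6], and applying it between consecutive singular points would already shorten the proof of [CDG12]. The Cauchy–Binet formula is also a standard tool for D-optimality (see e.g. [F72]). For complete spaces of linear splines, the D-optimality of equal weights at the knots is classical; designs for spline wavelet models are studied in [MZWF17].

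We keep the idea of convexity, which belongs to these works, and simplify its use in two ways. First, the criterion is written directly as a constant plus a squared Euclidean norm, so no adjugate or diagonalization is needed. Second, we do not subdivide $E$: we only look at the finest function that does not vanish at an optimal point, and find that its peak is optimal. To our knowledge, this reduction to the peaks for an arbitrary subfamily of the Schauder basis is new.

Section 2 fixes the notation and Section 3 states the results. Section 4 contains two counterexamples, one of them to Conjecture 1 of [CDG12]. The proofs are in the appendix, where paragraph 6.1 is the whole proof of the location theorem.

## 2 Model

### 2.1 The Schauder triangle basis

Let $\Lambda_{0,0}(x)=\max\{0,\min(x,1-x)\}$. For integers $r\ge 0$ and $0\le t<2^r$, set

$$\Lambda_{r,t}(x)=2^{r/2}\Lambda_{0,0}(2^rx-t).$$

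This function has resolution $r$ and support $[t2^{-r};(t+1)2^{-r}]$. It reaches its maximum only at its *peak* $m_{r,t}=(2t+1)2^{-r-1}$. We use two familiar properties of this system, which goes back to [F10]. Both are immediate from the definition.

- **(a)** Functions of resolution at most $r$ are affine between consecutive multiples of $2^{-r-1}$.
- **(b)** Functions of resolution greater than $r$ vanish at all multiples of $2^{-r-1}$.

Let $I$ be any set of $p\ge1$ pairs $(r,t)$. No tree structure is assumed. We write $v(x)=(\Lambda_{r,t}(x))_{(r,t)\in I}$ for the column vector of regressors, and

$$\mathcal P(I)=\{m_{r,t}:(r,t)\in I\},\qquad \mathcal S(I)=\mathcal P(I)\cup\bigcup_{(r,t)\in I}\{t2^{-r},(t+1)2^{-r}\}.$$

The set $\mathcal S(I)$ is the set of singular points used in [CDG12].

### 2.2 The sequential criterion

A design is a list $\mathbf x=(x_1,\dots,x_n)$ of points of $E$, with repetitions allowed. Its information matrix, before and after the addition of a point $x$, is

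$$M_{\mathbf x}=\sum_{i=1}^n v(x_i)v(x_i)^\top,\qquad M_{\mathbf x\cup x}=M_{\mathbf x}+v(x)v(x)^\top .$$

The D-criterion is $\tilde V_1(\mathbf x\cup x,I)=1/\det M_{\mathbf x\cup x}$, with $1/0=+\infty$. A point $x\in E$ is called *optimal* if it minimizes this criterion, that is, if it maximizes $\det M_{\mathbf x\cup x}$. Optimal points exist by continuity.

The only result we quote is the Cauchy–Binet formula [HJ13, §0.8.7]. For any $a_1,\dots,a_N\in\mathbb R^p$,

$$\det\Big(\sum_{i=1}^N a_ia_i^\top\Big)=\sum_{j_1<\dots<j_p}\det(a_{j_1},\dots,a_{j_p})^2, \tag{1}$$

both sides being zero when $N<p$.

## 3 Optimization of the design

### 3.1 Optimal designs with the Schauder basis

Our main statement is the following. It is proved in paragraph 6.1.

**Theorem 1** *For every design $\mathbf x$ and every finite non-empty set $I$:*

*(i) some point of $\mathcal P(I)$ is optimal;*

*(ii) if $M_{\mathbf x}$ is non-singular, every optimal point belongs to $\mathcal P(I)$.*

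Theorem 1 of [CDG12] reads $\arg\min_x\tilde V_1(\mathbf x\cup x,I)\in\mathcal S(I)$, and its proof establishes that the minimum is attained in $\mathcal S(I)$. Since $\mathcal P(I)\subset\mathcal S(I)$, part (i) gives this for every design. The formula could also be read as a claim about all minimizers. Part (ii) proves that reading for non-singular designs, and paragraph 4.1 shows that it is false for some singular ones.

The same proof covers ridge regression and contains Theorem 2 of [CDG12].

**Theorem 2** *For every design $\mathbf x$, every finite non-empty set $I$ and every $\theta>0$, all maximizers of $x\mapsto\det(M_{\mathbf x\cup x}+\theta\,\mathrm{Id})$ belong to $\mathcal P(I)$.*

One step of the sequential algorithm therefore needs only $p$ evaluations of the criterion. When the design already lies on the peaks, none is needed.

**Corollary 1** *Suppose that $\mathbf x$ consists of $n_i\ge1$ observations at each peak $m_i$, $i\in I$. Then the optimal points are exactly the peaks with the smallest $n_i$.*

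**Remark 1** *Each peak is thus the only optimal point for some design, so $\mathcal P(I)$ cannot be replaced by a smaller set in Theorem 1.*

### 3.2 Optimal designs with tensorized bases

We also recover the multi-dimensional extension outlined in [CDG12, Remark 4], on a smaller grid.

**Corollary 2** *Let $I_1,\dots,I_d$ be finite non-empty sets of pairs, and let $z_k=\min\mathcal S(I_k)$. Consider a model on $[0;1]^d$ made of finitely many products $\varphi_1(y_1)\cdots\varphi_d(y_d)$, where each $\varphi_k$ is either $1$ or some $\Lambda_{r,t}$ with $(r,t)\in I_k$. For every design, there is an optimal point in*

$$\prod_{k=1}^d\big(\mathcal P(I_k)\cup\{z_k\}\big)\subset\prod_{k=1}^d\mathcal S(I_k).$$

## 4 Examples

The examples of this section are not used in the proofs.

### 4.1 A singular design with an interval of optimal points

Take $I=\{(0,0);(2,1);(3,2)\}$ and $\mathbf x=(9/32,1/3)$. Rescale the three functions to have height one, and call them $T_1,T_2,T_3$. This only multiplies the criterion by a positive constant.

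The regressors at the two design points are $\frac1{16}(9,4,8)^\top$ and $\frac23(1,1,1)^\top$. Their cross product is a non-zero multiple of $(4,1,-5)^\top$. By (1), $\det M_{\mathbf x\cup x}$ is therefore a positive multiple of $G(x)^2$, where $G=4T_1+T_2-5T_3$. The function $G$ is affine between consecutive points of $\mathcal S(I)$, at which it takes the following values.

| $x$ | $0$ | $1/4$ | $5/16$ | $3/8$ | $1/2$ | $1$ |
|---|---|---|---|---|---|---|
| $G(x)$ | $0$ | $2$ | $-2$ | $4$ | $4$ | $0$ |

The optimal points form the whole interval $[3/8;1/2]$. Hence the assumption of Theorem 1(ii) cannot be dropped, even when the optimal value of the criterion is finite.

### 4.2 The A-criterion

Conjecture 1 of [CDG12] asserts that the minimizers of $\det(sC+M_{\mathbf x\cup x}^{-1})$ lie in $\mathcal S(I)$ for every symmetric positive matrix $C$ and every $s>0$. Assuming it, Theorem 3 of that paper draws the same conclusion for $\mathrm{Tr}(CM_{\mathbf x\cup x}^{-1})$ with $C$ symmetric non-negative. Both location properties fail.

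Take $I=\{(0,0);(1,0)\}$ and $\mathbf x=(1/4,1/2)$, so that $\mathcal S(I)=\{0,1/4,1/2,1\}$. Let $B$ be the invertible matrix with columns $v(1/4)$ and $v(1/2)$, and put $\ell(x)=B^{-1}v(x)$. Then

$$M_{\mathbf x\cup x}^{-1}=B^{-\top}R(x)B^{-1},\qquad R(x)=\big(\mathrm{Id}+\ell(x)\ell(x)^\top\big)^{-1}.$$

Define

$$u=\begin{pmatrix}1\\1\end{pmatrix},\quad K=\begin{pmatrix}4&-3\\-3&4\end{pmatrix},\quad C_1=B^{-\top}KB^{-1},\quad C_2=Buu^\top B^\top .$$

The matrix $C_1$ is positive definite and $C_2$ is non-negative. We have $R(0)=R(1)=\mathrm{Id}$, $R(1/4)=\mathrm{diag}(1/2,1)$ and $R(1/2)=\mathrm{diag}(1,1/2)$. Since $\ell(3/8)=u/2$, we also have $R(3/8)=\mathrm{Id}-uu^\top/6$. This gives the following values.

| $x$ | $0$ or $1$ | $1/4$ or $1/2$ | $3/8$ |
|---|---|---|---|
| $(\det B)^2\det(C_1+M_{\mathbf x\cup x}^{-1})=\det(K+R(x))$ | $16$ | $27/2$ | $40/3$ |
| $\mathrm{Tr}(C_2M_{\mathbf x\cup x}^{-1})=u^\top R(x)u$ | $2$ | $3/2$ | $4/3$ |

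For both criteria, $3/8$ is strictly better than every point of $\mathcal S(I)$. A similar contrast between the D- and A-criteria is observed for screening designs in [SAJ23].

## 5 Conclusion

The location theorem comes down to the fact that a Euclidean norm on a segment is largest only at endpoints. The Cauchy–Binet formula provides the norm, and the finest non-vanishing Schauder function provides the segment. The resulting set of candidates, the $p$ peaks, is the smallest possible.

The argument depends on the piecewise affine shape of the regressors. It does not address the question, raised in [CDG12], of smooth multi-resolution bases.

## 6 Appendix

### 6.1 Location of the optimal points

**Proof of Theorems 1 and 2:** In both theorems we maximize $\det(M+v(x)v(x)^\top)$ with $M=\sum_i a_ia_i^\top$. The $a_i$ are the vectors $v(x_i)$. For Theorem 2 we append the columns of $\sqrt\theta\,\mathrm{Id}$, which makes $M$ non-singular.

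Consider the linear map

$$Lw=\big(\det(a_{j_1},\dots,a_{j_{p-1}},w)\big)_{j_1<\dots<j_{p-1}},\qquad w\in\mathbb R^p .$$

If $M$ is non-singular, then $L$ is injective: the $a_i$ span $\mathbb R^p$, so any $w\neq0$ forms a basis with $p-1$ of them. In all cases, with $g(x)=Lv(x)$, formula (1) gives

$$\det\big(M+v(x)v(x)^\top\big)=\det M+\|g(x)\|^2. \tag{2}$$

Let $x$ be any maximizer of $\|g\|$. If $v(x)=0$, then $g$ vanishes identically. All points are then optimal, and $M$ is singular because $L$ is not injective, so there is nothing more to prove.

Otherwise, choose $(r,t)\in I$ with $\Lambda_{r,t}(x)\ne0$ and $r$ as large as possible. Write $x=\lambda m+(1-\lambda)e$, where $m$ is the peak of $\Lambda_{r,t}$, $e$ is an endpoint of its support, and $0<\lambda\le1$. Then

$$v(x)=\lambda v(m)+(1-\lambda)v(e). \tag{3}$$

Indeed, the coordinates of resolution at most $r$ are affine between $m$ and $e$ by (a). The others vanish at $m$ and $e$ by (b), and at $x$ by the choice of $r$.

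Applying $L$ to (3) and expanding the squared norm, we get

$$\|g(x)\|^2=\lambda\|g(m)\|^2+(1-\lambda)\|g(e)\|^2-\lambda(1-\lambda)\|g(m)-g(e)\|^2. \tag{4}$$

Since $x$ is a maximizer, the last term is zero. As $\lambda>0$, it follows that

$$g(m)-g(x)=(1-\lambda)\big(g(m)-g(e)\big)=0,$$

so the peak $m$ is a maximizer. If $M$ is non-singular, the injectivity of $L$ gives $v(x)=v(m)$. In particular $\Lambda_{r,t}(x)=\Lambda_{r,t}(m)$, and hence $x=m$. □

### 6.2 Consequences

**Proof of Corollary 1:** Order $I$ by non-decreasing resolution and let $B=(\Lambda_i(m_j))_{i,j\in I}$. Distinct functions of equal resolution vanish at each other's peaks. Together with (b), this shows that $B$ is triangular with a positive diagonal. Since $M_{\mathbf x}=B\,\mathrm{diag}(n_i)\,B^\top$, we have

$$\det M_{\mathbf x}=(\det B)^2\prod_{i\in I}n_i>0 .$$

By Theorem 1(ii), only peaks can be optimal. Adding $m_i$ multiplies the determinant by $1+1/n_i$, which is largest exactly when $n_i$ is smallest. □

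**Proof of Corollary 2:** Identity (2) holds for any vector of regressors. Start from an optimal point $(y_1,\dots,y_d)$ and freeze all coordinates except $y_k$. Then $g$ is an affine function of $v_k(y_k)=(\Lambda_{r,t}(y_k))_{(r,t)\in I_k}$.

If $v_k(y_k)=0$, replacing $y_k$ by $z_k$ leaves $g$ unchanged, because $v_k(z_k)=0$. Otherwise (3) holds for $v_k$. Affine maps preserve convex combinations, so (4) holds as well, and $y_k$ can be replaced by a point of $\mathcal P(I_k)$ without changing $g$. Doing this for $k=1,\dots,d$ yields the required optimal point. □
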